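# The Common Randomness of Secure Multi-User Linearly-Separable Computing: Two Versus Three Users per Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-user linearly-separable distributed computing, a factorization $\mathbf F=\mathbf{DE}$ tells $N$ servers what to compute and $K$ users how to decode. Jafarpisheh, Khalesi and Elia identified the decoding matrices $\mathbf D$ that can be made secure, and secured them with $N-K$ symbols of common randomness. We ask how many symbols such a matrix needs over a fixed field $\mathbf{GF}(q)$, when each server sends one additively masked response. Let $\alpha\ge3$ be the largest number of servers heard by a user. Under the non-degeneracy assumption of that work, at least $\alpha-1$ symbols are necessary. We prove three results. (i) If every server addresses at most two users, then $\alpha+4$ symbols suffice over every finite field, and $\alpha-1$ suffice over all but finitely many, regardless of $N$ and $K$. (ii) In the same setting, $\alpha$ symbols suffice over $\mathbf{GF}(2)$, and deciding between $\alpha-1$ and $\alpha$ for linear masks is NP-complete. The upper bound is a Vizing-type extension of Jaeger's 8-flow theorem. (iii) If servers may address three users, the worst case for fixed $\alpha$ is $\log_qK+O(1)$, even with nonlinear masks, and all $N-K$ symbols can be necessary.

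## I. Introduction

A user who combines responses from several servers sees the individual responses as well as the result. To hide them, the servers add random masks that cancel during decoding. The masks come from a secret key, which must be distributed in advance and replaced after each computation. Its length is therefore a recurring cost, even when masking leaves communication and computation unchanged.

With one user, the shortest key is well understood. With many users, the same key symbols can protect different parts of the system, since each user sees only a few responses. Multicasting obstructs this reuse, because a mask sent to several users must cancel for all of them. We ask whether the key length is governed by what one user sees or by the size of the whole system.

### A. Linearly Separable Computation

In the framework of [2], user $k$ wants $\langle\mathbf f_k,\mathbf w\rangle$, where $\mathbf w$ consists of $L$ messages. The matrix with rows $\mathbf f_k^{\mathsf T}$ is factored as $\mathbf F=\mathbf{DE}$. The servers compute the entries of $\mathbf{Ew}$, and user $k$ combines them using row $\mathbf d_k^{\mathsf T}$ of $\mathbf D$.

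Jafarpisheh, Khalesi and Elia [1] showed that secrecy is attainable exactly when $\mathbf D$ satisfies a rank condition. Their scheme adds a uniform vector of $\mathrm{Null}(\mathbf D)$ to the responses, which takes $N-K$ key symbols. Their Lemma 1 shows that $\alpha-1$ symbols are necessary. The gap between these bounds can grow linearly with $K$.

### B. Related Works

For a single receiver, key size has been studied in linearly separable computation [3] and in secure summation [4], where $\alpha$ summands need exactly $\alpha-1$ key symbols. The closest multi-receiver result is that of Zhang et al. [5], in a different model where the nodes of a graph aggregate their neighbors' inputs. They obtain key rates that depend only on the degree for rings, prisms and complete graphs. Their ring and prism constructions use fields that grow with the network. In our model, a standard counting argument also attains the lower bound once $q>K$. The difficulty is to keep the field fixed.

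Our problem is a subspace version of the critical problem of Crapo and Rota [6]. It contains the problem of nowhere-zero binary flows in cubic graphs, and we borrow Jaeger's idea [7] of obtaining such flows from a matroid density bound. Rich flows [8] impose an additional condition on pairs of adjacent edges. Secrecy imposes a condition on all linear combinations of the edges at a vertex. For fields of large characteristic we use a hyperplane-covering theorem of Nagy, Pach and Tomon [9].

### C. Main Contributions

The results concern decoding matrices that satisfy the rank condition of [1], with $\alpha\ge3$. The lower bounds use the non-degeneracy assumption recalled in Section II.

- **Two users per server:** At most $\alpha+4$ key symbols are needed, for arbitrary topology and coefficients. The optimum is exactly $\alpha-1$ over $\mathbf{GF}(p^s)$ whenever $s\ge5$ or $p>2^{30}$.
- **A Vizing-type theorem:** Over $\mathbf{GF}(2)$, with at most two users per server, the shortest linear key has length $\alpha-1$ or $\alpha$. For $\alpha=3$ both cases occur, and distinguishing them is NP-complete.
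- **Three users per server:** Over every finite field and for every fixed $\alpha$, the worst-case key size is $\log_qK+O(1)$. The converse allows arbitrarily distributed additive masks.

Section II sets up the model and Section III states the results. Section IV constructs the keys, and Section V concludes.

## II. System Model

Let $\mathbb F=\mathbf{GF}(q)$ with $q=p^s$ and $p$ prime. The matrices $\mathbf D\in\mathbb F^{K\times N}$ and $\mathbf E\in\mathbb F^{N\times L}$ are public, $\mathbf D$ has rank $K$ and no zero column, and $\mathbf w$ is uniform on $\mathbb F^L$. User $k$ hears the servers in $S_k=\mathrm{Sup}(\mathbf d_k^{\mathsf T})$, and server $n$ addresses the users in $\tau_n=\{k:n\in S_k\}$. Write
$$\alpha_k=|S_k|,\qquad \alpha=\max_k\alpha_k,\qquad \beta=\max_n|\tau_n|.$$
We assume $\alpha\ge3$ throughout.

A *mask* is a random vector $\mathbf z\in\mathrm{Null}(\mathbf D)$ independent of $\mathbf w$. The responses are $\mathbf A=\mathbf{Ew}+\mathbf z$. Then $\mathbf{DA}=\mathbf{Fw}$, and the costs $\gamma,\delta$ of [1] are those of the unmasked scheme. Data secrecy requires
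$$I(\mathbf w;\mathbf A_{S_k}\mid\langle\mathbf f_k,\mathbf w\rangle)=0\quad\text{for all }k.\tag{1}$$

Let $P_k=\{\mathbf x\in\mathbb F^{S_k}:\sum_n d_{kn}x_n=0\}$, a space of dimension $\alpha_k-1$. If $\mathbf z_{S_k}$ is uniform on $P_k$, the law of $\mathbf A_{S_k}$ given $\mathbf w$ depends only on $\langle\mathbf f_k,\mathbf w\rangle$, so (1) holds.

The converse holds under the *non-degeneracy assumption* of [1], that $\mathbf E(S_k,:)$ has full row rank. In that case $\mathbf E(S_k,:)\mathbf w$ ranges over all of $P_k$ on the event $\langle\mathbf f_k,\mathbf w\rangle=0$. Thus (1) makes the law of $\mathbf z_{S_k}$ invariant under translation by $P_k$, and hence uniform.

**Definition 1.** A mask is *secure* if $\mathbf z_{S_k}$ is uniform on $P_k$ for every $k$. The *key entropy* $h(\mathbf D)$ is the least entropy of a secure mask, in $q$-ary symbols. The *linear key size* $m(\mathbf D)$ is the least $m$ for which some mask $\mathbf z=\mathbf{Cc}$, with $\mathbf c$ uniform on $\mathbb F^m$, is secure.

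A secure mask exists exactly when $\mathrm{Null}(\mathbf D)$ projects onto every $P_k$. Equivalently, the only row-space vectors supported in $S_k$ are the multiples of $\mathbf d_k$. This is the condition of [1, Theorem 2]: deleting the columns in $S_k$ leaves rank $K-1$. We call such a matrix *admissible*. Every admissible matrix satisfies
$$\alpha-1\le h(\mathbf D)\le m(\mathbf D)\le N-K.\tag{2}$$

**Example 1.** Over $\mathbf{GF}(2)$, give each of four users a private server, and give each pair of users a shared server. With the columns indexed by $1,2,3,4,12,13,14,23,24,34$,
$$\mathbf D=\begin{bmatrix}1&0&0&0&1&1&1&0&0&0\\0&1&0&0&1&0&0&1&1&0\\0&0&1&0&0&1&0&1&0&1\\0&0&0&1&0&0&1&0&1&1\end{bmatrix}.$$
This matrix is admissible, with $\alpha=4$ and $\beta=2$. The scheme of [1] uses six key bits, while the lower bound in (2) is three.

## III. Main Results

Let $V$ be the space of linear functionals on $\mathrm{Null}(\mathbf D)$. Let $U_k\subseteq V$ be spanned by the coordinates $\mathbf z\mapsto z_n$ with $n\in S_k$. For admissible $\mathbf D$, we have $\dim U_k=\alpha_k-1$. The first lemma limits how much these spaces can overlap when $\beta\le2$.

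**Lemma 1.** Suppose $\beta\le2$. Let $J\subseteq[K]$, let $R_k\subseteq U_k$ be a nonzero subspace for each $k\in J$, and put $r=\dim\sum_{k\in J}R_k$.

(a) We have $\sum_{k\in J}(\dim R_k-1)\le2r$.

(b) If the $R_k$ are distinct and one-dimensional, then $|J|\le5r$.

*Proof.* We restrict to a minimal set of servers on which $\sum R_k$ remains visible, and count links. The details are in Appendix A. ∎

This leads to keys whose length is independent of the system size.

**Theorem 1.** Let $\mathbf D$ be admissible over $\mathbf{GF}(p^s)$ with $\beta\le2$. Then
$$m(\mathbf D)\le\alpha-3+\lceil2/s\rceil+\lceil5/s\rceil\le\alpha+4.\tag{3}$$
If $s\ge5$ or $p>2^{30}$, then
$$h(\mathbf D)=m(\mathbf D)=\alpha-1.$$

*Proof.* The converse is (2). The scheme is given in Section IV-B and verified in Section IV-C. ∎

The binary field is a true exception, but by only one bit. Given a connected loopless graph $G$, let $\mathbf D_G$ be its binary vertex–edge incidence matrix with one row deleted.

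**Theorem 2.** Every admissible $\mathbf D$ over $\mathbf{GF}(2)$ with $\beta\le2$ satisfies
$$m(\mathbf D)\in\{\alpha-1,\alpha\}.$$
If $G$ is connected, bridgeless and cubic, then $\mathbf D_G$ is admissible, and
$$h(\mathbf D_G)=2\iff m(\mathbf D_G)=2\iff G\text{ is 3-edge-colorable}.$$
Deciding whether $m(\mathbf D)=\alpha-1$ is NP-complete already for $q=2$, $\alpha=3$ and $\beta=2$.

*Proof.* The upper bound is proved in Section IV-D. The remaining claims are proved in Appendix C. ∎

**Remark 1.** Nonlinear masks can be strictly better than linear ones. The Petersen graph is not 3-edge-colorable, so $m(\mathbf D_G)=3$. It has six perfect matchings, and each edge lies in two of them. Let $\mathbf z$ be zero with probability $1/4$, and the indicator of the complement of each matching with probability $1/8$. Each user sees its four possible patterns equally often. Hence $2<h(\mathbf D_G)\le11/4$.

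With one more user per server, no bound independent of $K$ is possible.

**Theorem 3.** Every admissible $\mathbf D$ satisfies $m(\mathbf D)\le\alpha-1+\log_qK$. Conversely, for every $q$, every $\alpha\ge3$ and every $K\ge4\alpha$, there is an admissible $\mathbf D$ with these parameters and $\beta\le3$ such that
$$h(\mathbf D)=m(\mathbf D)=N-K=\alpha-1+\left\lfloor\log_q\frac K{4\alpha}\right\rfloor.\tag{4}$$

*Proof.* The upper bound is a counting argument. For (4), we make every nonzero functional of the mask visible to some user. See Appendix D. ∎

**Remark 2.** The distinction persists under block coding. Suppose $\ell$ computations are masked together, so that user $k$ must see a uniform element of $P_k^\ell$. This takes at least $\ell(\alpha-1)$ key symbols. When $\beta\le2$, the bound is attained with $\ell=5$ over every finite field, by applying Theorem 1 to $\mathbf D$ over $\mathbf{GF}(q^5)$. For the matrices in (4), the first mask alone has entropy $N-K$. Attaining the bound then requires $\ell\ge(N-K)/(\alpha-1)$, which grows logarithmically in $K$ for fixed $q$ and $\alpha$.

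## IV. Achievable Design

We choose the columns of $\mathbf C$ from $\mathrm{Null}(\mathbf D)$ in stages. Given the columns $\mathbf g_1,\dots,\mathbf g_j$ chosen so far, define the *residual space* of user $k$ as
$$R_k=\{\phi\in U_k:\phi(\mathbf g_1)=\dots=\phi(\mathbf g_j)=0\}.\tag{5}$$
It represents the unintended combinations of responses that are still unmasked. The columns span $P_k$ on $S_k$ exactly when $R_k=0$. So the mask is secure exactly when all residual spaces vanish.

A list of null vectors *hits* a subspace $R\subseteq V$ if $\phi(\mathbf g)\ne0$ for some $\phi\in R$ and some $\mathbf g$ in the list. Appending a list that hits $R_k$ lowers its dimension by at least one.

### A. Example Scheme

**Example 2.** In Example 1, use three key bits and set
$$z_{12}=z_{34}=C_1,\qquad z_{13}=z_{24}=C_2,\qquad z_{14}=z_{23}=C_3.$$
Each private server uses $C_1+C_2+C_3$, so the masks cancel for every user. As the three columns are added, the residual space of user 1 shrinks as
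$$\langle z_{12},z_{13},z_{14}\rangle\supset\langle z_{13},z_{14}\rangle\supset\langle z_{14}\rangle\supset0.$$
The other users behave in the same way, so $m(\mathbf D)=3$.

Here each column hits all residual spaces at once, and the private servers make cancellation easy. In general there may be few private servers, and Lemma 1 supplies the columns instead.

### B. General Scheme

Start with no columns, so that $R_k=U_k$. Update (5) after every addition.

**Step 1:** For $d=\alpha-1,\alpha-2,\dots,3$, append one column that hits every residual space of dimension $d$. This step is empty if $\alpha=3$.

**Step 2:** Append $\lceil2/s\rceil$ columns that hit every residual space of dimension two.

**Step 3:** Append $\lceil5/s\rceil$ columns that hit every residual space of dimension one.

**Step 4:** The servers share a uniform key $\mathbf c$, with one symbol per column, and send $\mathbf A=\mathbf{Ew}+\mathbf{Cc}$.

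If $p>2^{30}$, Steps 2 and 3 use only one column each.

### C. Achievability Proof of Theorem 1

We use two known results.

- *Rado's theorem* [10]. Finitely many subspaces $R_j$ have linearly independent representatives if $\dim\sum_{j\in I}R_j\ge|I|$ for every index set $I$.
- *Hyperplane covers* [9, Lemmas 2.7(i) and 4.2]. Let $p\ge5$ be prime. If $k$ linear hyperplanes cover $\mathbf{GF}(p)^n$ and no proper subfamily does, their intersection has codimension at most $k\log(2\lfloor\log_2p\rfloor)/\log p$.

**Lemma 2.** Let $(R_j)_{j\in J}$ be subspaces of $V$ with $|I|\le\kappa\dim\sum_{j\in I}R_j$ for all $I\subseteq J$.

(a) Some list of $\lceil\kappa/s\rceil$ null vectors hits every $R_j$.

(b) If the $R_j$ are one-dimensional, $\kappa=5$ and $p>2^{30}$, one null vector suffices.

*Proof.* Let $\mathrm{Tr}:\mathbb F\to\mathbf{GF}(p)$ be the trace.

(a) Put $t=\lceil\kappa/s\rceil$ and regard the Cartesian power $V^t$ as a space over $\mathbf{GF}(p)$. The sum of its subspaces $R_j^t$, $j\in I$, has dimension $ts\dim_{\mathbb F}\sum_{j\in I}R_j\ge|I|$. By Rado's theorem the $R_j^t$ have independent representatives. Some $\mathbf{GF}(p)$-linear functional on $V^t$ equals 1 on all of them. The trace pairing is non-degenerate, so this functional has the form
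$$(\phi_1,\dots,\phi_t)\mapsto\sum_{i=1}^t\mathrm{Tr}\,\phi_i(\mathbf g_i)$$
with $\mathbf g_i\in\mathrm{Null}(\mathbf D)$. These vectors hit every $R_j$.

(b) Write $R_j=\langle\phi_j\rangle$. If no vector hits them all, the $\mathbf{GF}(p)$-hyperplanes $\ker(\mathrm{Tr}\circ\phi_j)$ cover $\mathrm{Null}(\mathbf D)$. Let $I$ index a minimal subcover. The map $\phi\mapsto\mathrm{Tr}\circ\phi$ is injective, so the codimension of the intersection is the rank of $(\phi_j)_{j\in I}$ over $\mathbf{GF}(p)$. This is at least their rank over $\mathbb F$, and hence at least $|I|/5$.

On the other hand, $(2i)^5<2^i$ for all $i\ge30$, so $(2\lfloor\log_2p\rfloor)^5<p$. The covering bound then gives codimension less than $|I|/5$, a contradiction. ∎

*1) Verifying correctness.* All columns lie in $\mathrm{Null}(\mathbf D)$, so $\mathbf{DA}=\mathbf{Fw}$.

*2) Verifying data secrecy.* Initially all residual spaces have dimension at most $\alpha-1$. By Lemma 1(a), any set $I$ of users whose residual spaces have dimension $d$ satisfies
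$$(d-1)|I|\le2\dim\sum_{k\in I}R_k.$$
For $d\ge3$, Lemma 2(a) applies with $\kappa=1$. Hence Step 1 is possible, uses $\alpha-3$ columns, and leaves all dimensions at most two. For $d=2$ it applies with $\kappa=2$, so Step 2 is possible and leaves all dimensions at most one.

In Step 3, keep one user for each distinct nonzero residual space. By Lemma 1(b), Lemma 2(a) applies with $\kappa=5$. All residual spaces then vanish. This proves (3), whose first bound equals $\alpha-1$ when $s\ge5$.

Now let $p>2^{30}$. In each of Steps 2 and 3, choose a one-dimensional subspace of every nonzero residual space and discard repetitions. Lemmas 1(b) and 2(b) give a single column that hits them all. The total is again $\alpha-1$. ∎

### D. Binary Decoding Matrices

For $q=2$ we use the graph underlying $\mathbf D$. Graphs may have parallel edges but no loops, and carry an arbitrary orientation. The *outflow* of a circulation at $v$ lists its values on the edges at $v$, signed away from $v$. Its entries sum to zero.

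**Lemma 3.** Let $G$ be connected and bridgeless, and let $\Delta\ge3$. Let $T$ be a set of vertices of degree at most $\Delta$ such that $G-v$ is connected for every $v\in T$. Then $G$ has $\Delta$ integer circulations with values in $\{0,\pm1\}$ whose outflows span the zero-sum space at every $v\in T$, over every field.

For cubic graphs over $\mathbf{GF}(2)$, this is the 8-flow theorem [7]. The proof is in Appendix B.

To deduce the upper bound of Theorem 2, form a graph $G$ whose vertices are the users and a root $\rho$. A server with two users is an edge between them, and a server with one user is an edge from that user to $\rho$. Then $\mathrm{Null}(\mathbf D)$ is the space of binary circulations, and $P_k$ is the zero-sum space at $k$.

The graph is connected, since the rows of a component missing $\rho$ would sum to zero. If $G-k$ had a component missing $\rho$, the sum of that component's rows would be supported in $S_k$ and independent of $\mathbf d_k$. This contradicts admissibility, so $G-k$ is connected.

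Every circulation vanishes on a bridge, whereas no coordinate vanishes identically on $P_k$ when $\alpha_k\ge2$. So every bridge joins $\rho$ to a user of degree one. Such users need no mask, and we delete them. Lemma 3, with $T$ the remaining users and $\Delta=\alpha$, gives $m(\mathbf D)\le\alpha$. ∎

## V. Conclusions

When each server addresses at most two users, the key needed by an admissible scheme is within five symbols of what its busiest user would need alone. Over all but finitely many finite fields the two are equal, and over the binary field they differ by at most one bit. With three users per server, the key can be forced to grow logarithmically with the number of users.

We have not determined the best additive constant for the remaining non-binary fields. We also do not know whether a binary matrix with $\beta\le2$ can have $m(\mathbf D)=\alpha$ when $\alpha\ge4$.

## Appendix A: Proof of Lemma 1

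Let $R=\sum_{k\in J}R_k$. For $H\subseteq[N]$, let $Z_H$ be the space of null vectors supported in $H$. Choose $H$ minimal under inclusion such that restriction to $Z_H$ is injective on $R$. Such a set exists, since $[N]$ has this property.

Injectivity gives $\dim Z_H\ge r$. If the inequality were strict, some nonzero $\mathbf z\in Z_H$ would be annihilated by $R$. For any $n$ with $z_n\ne0$, we would have $Z_H=Z_{H\setminus\{n\}}\oplus\langle\mathbf z\rangle$, and $n$ could be removed. Hence $\dim Z_H=r$. Minimality also shows that no coordinate in $H$ vanishes identically on $Z_H$.

Put $a_k=|S_k\cap H|$ and $B=\{k:a_k>0\}$. No user has $a_k=1$, because its equation would force a coordinate to vanish. Since $\mathbf D(:,H)$ has $|B|$ nonzero rows, $r\ge|H|-|B|$. Since $\beta\le2$, we have $\sum_ka_k\le2|H|$. Therefore
$$\sum_{k\in B}(a_k-2)\le2r,\tag{6}$$
and every term is nonnegative.

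**Part (a).** If $k\notin B$, then $U_k$ vanishes on $Z_H$. Thus $J\subseteq B$. For $k\in B$, the restriction of $U_k$ to $Z_H$ is spanned by $a_k$ coordinates that satisfy a nontrivial relation. Injectivity gives $\dim R_k\le a_k-1$ for $k\in J$, and (a) follows from (6).

**Part (b).** Split $B$ into $B_2=\{k:a_k=2\}$ and $B_3=\{k:a_k\ge3\}$. By (6), $|B_3|\le2r$.

Form a graph on $H$ by joining the two servers of each user in $B_2$, and let $\nu$ be its number of components. For each component, take a vector of $Z_H$ that is nonzero there, and set it to zero elsewhere. This gives $\nu$ independent solutions in $\mathbb F^H$ of the equations indexed by $B_2$. Imposing the equations indexed by $B_3$ on that solution space leaves $Z_H$. Hence $r\ge\nu-|B_3|$, so $\nu\le3r$.

The coordinates within a component are proportional on $Z_H$. For $k\in J\cap B_2$, the restriction of $R_k$ is therefore determined by the component containing $S_k\cap H$. These restrictions are distinct by injectivity, so $|J\cap B_2|\le\nu$. Thus $|J|\le\nu+|B_3|\le5r$. ∎

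## Appendix B: Proof of Lemma 3

A subgraph is *even* if all its degrees are even. Orienting a cycle decomposition of an even subgraph gives a circulation with values $\pm1$ on its edges and $0$ elsewhere. We induct on $\Delta$.

**Step 1 (The case $\Delta=3$).** By Jaeger's theorem [7], three even subgraphs cover the edges of any bridgeless graph. At a vertex of degree three, two of them use different pairs of edges, so their outflows are independent over every field. At a vertex of degree two, one of them uses both edges. In both cases the outflows span the zero-sum space.

**Step 2 (An even subgraph through the vertices of degree $\Delta$).** Let $\Delta\ge4$, and let $T_\Delta$ consist of the vertices of $T$ of degree $\Delta$. We claim that some even subgraph $Q$ has degree exactly two at every vertex of $T_\Delta$. This is a variant of the classical 2-factor theorems of Petersen and Bäbler, and we prove it by the usual reduction to matchings.

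Build an auxiliary multigraph as follows.

- For each edge $a=uv$, create a *pair* of nodes $(a,u),(a,v)$ joined by a bundle of $\Delta-2$ parallel edges.
- For each $v\in T_\Delta$, create a further *pair* of nodes, each joined to all $\Delta$ nodes $(a,v)$.
- For each other vertex $v$, join the nodes $(a,v)$ in a cycle. This is a double edge if $v$ has degree two.

The multigraph is $\Delta$-regular, and the gadget replacing each vertex is 2-edge-connected.

The two nodes of every pair are joined by $\Delta$ edge-disjoint paths. This is immediate for pairs of the second kind. For the pair of an edge $a$, its own bundle gives $\Delta-2$ paths. Two more run along the rest of a cycle of $G$ through $a$, since the gadgets are 2-edge-connected and the other bundles have at least two edges.

Every odd set of nodes splits a pair, so at least $\Delta$ edges leave it. By regularity, deleting any node set $Y$ leaves at most $|Y|$ odd components. This is Tutte's condition [11], so a perfect matching exists.

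Let $Q$ consist of the edges of $G$ whose two nodes are not matched to each other. Both nodes of such an edge are matched inside their gadgets. Hence $Q$ has degree two on $T_\Delta$ and even degree elsewhere.

**Step 3 (Reducing the degree).** Process the vertices $v\in T_\Delta$ one at a time. Move the two $Q$-edges $a,b$ at $v$ to a new vertex $v'$, and add the edge $vv'$. The new vertex is not placed in $T$, and $v$ now has degree $\Delta-1$.

This operation preserves the hypotheses. Deleting $v$ leaves the previous graph minus $v$ with $v'$ attached, which is connected. Deleting another $u\in T$ leaves a connected graph, as one sees by contracting $vv'$. The same contraction shows that no old edge becomes a bridge. Finally, $vv'$ is not a bridge, since both ends have neighbors in the previous graph minus $v$.

By induction, the resulting graph $G'$ has $\Delta-1$ suitable circulations. Contracting the new edges turns them into circulations of $G$, with unchanged outflows on $T\setminus T_\Delta$.

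At $v\in T_\Delta$, consider the map that adds together the coordinates $a$ and $b$. It sends the zero-sum space at $v$ in $G$ onto the one in $G'$, and the images of our $\Delta-1$ outflows span the latter. Its kernel is spanned by the outflow of the circulation on $Q$. Adding that circulation to the list completes the induction. ∎

## Appendix C: Converse Proof of Theorem 2

A connected bridgeless cubic graph has no cut vertex. Lemma 3 therefore gives a secure mask, so $\mathbf D_G$ is admissible. If $G$ is 3-edge-colorable, the complements of two color classes give two null vectors that are independent at every user. Then $m(\mathbf D_G)=2$, which implies $h(\mathbf D_G)=2$ by (2).

Suppose now that a secure mask has entropy two. Each $\mathbf z_{S_k}$ already has entropy two, so it determines $\mathbf z$. Thus $\mathbf z$ takes four values $\mathbf z^0,\dots,\mathbf z^3$, whose restrictions are distinct at every user.

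The vectors $\mathbf z^i-\mathbf z^0$, $i=1,2,3$, consequently restrict to the three nonzero even patterns at every user. Each edge has a user as an endpoint, so exactly one of these vectors vanishes on it. Color the edge by that index. The coloring is proper at the users. At the vertex whose row was deleted, each vector has even weight, so each color occurs an odd number of times, and hence once. Thus $G$ is 3-edge-colorable.

Deciding 3-edge-colorability of cubic graphs is NP-complete [12]. We may restrict to connected bridgeless graphs, since a cubic graph with a bridge is not 3-edge-colorable. Membership in NP follows by exhibiting $\mathbf C$. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** Let $Z$ be the column space of an optimal $\mathbf C$, of dimension $m$. By (5), each $U_k$ embeds in the dual space $Z^*$. If some nonzero $\phi\in Z^*$ lay in none of these images, a basis of $\ker\phi$ would give a shorter secure key. Hence
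$$q^m-1\le K(q^{\alpha-1}-1),$$
which implies $m\le\alpha-1+\log_qK$.

**Construction.** Put $t=\lfloor\log_q(K/(4\alpha))\rfloor$ and $M=\alpha-1+t$. Denote the standard basis of $\mathbb F^M$ by $\mathbf a_1,\dots,\mathbf a_{\alpha-2},\mathbf b_0,\dots,\mathbf b_t$. Let $\Pi$ consist of the nonzero vectors in the span of the $\mathbf b_i$ whose last nonzero coordinate is 1. Then $|\Pi|<2q^t$.

Each server $n$ will have a label $\mathbf y_n\in\mathbb F^M$. Begin with $M$ servers labeled by the basis. An *operation* takes servers $n_1,\dots,n_j$ with independent labels, together with nonzero scalars $\lambda_i$. It creates a server $n$ with label $\sum_i\lambda_i\mathbf y_{n_i}$, and a user whose row of $\mathbf D$ expresses the equation
$$z_n-\sum_i\lambda_iz_{n_i}=0.$$
A *copy* is the case $j=1$, $\lambda_1=1$. Perform the following main operations.

1. In order of increasing Hamming weight, form each non-basis vector $\mathbf v\in\Pi$ as $\mathbf v'+\lambda\mathbf b_i$. Here $\mathbf v'\in\Pi$ is obtained by erasing the first nonzero coordinate of $\mathbf v$.
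2. For each $\mathbf v\in\Pi$, form $\mathbf v+\mathbf a_1+\dots+\mathbf a_{\alpha-2}$ from these $\alpha-1$ inputs.

Each input to a main operation is a fresh copy, taken from the most recently created server with that label. A server then addresses at most three users: one from its creation, one from being copied, and one from serving as an input to a main operation. So $\beta\le3$, and the largest row weight is $\alpha$.

The number of users created is at most
$$(3+\alpha)|\Pi|\le4\alpha q^t\le K.$$
Add users with one private server each, labeled $\mathbf 0$, until there are exactly $K$.

Every user introduces a new server, so $\mathbf D$ has rank $K$ and $N-K=M$. Its null vectors are exactly the vectors $(\langle\mathbf y_n,\mathbf x\rangle)_n$ with $\mathbf x\in\mathbb F^M$. The inputs of each operation have independent labels, so these vectors project onto every $P_k$, and $\mathbf D$ is admissible. The non-degeneracy assumption holds with $\mathbf E=\mathbf I_N$ and $\mathbf F=\mathbf D$.

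**Entropy bound.** A secure mask corresponds to a random $\mathbf x\in\mathbb F^M$. Every nonzero $\mathbf y\in\mathbb F^M$ lies in the span of $\mathbf v,\mathbf a_1,\dots,\mathbf a_{\alpha-2}$ for some $\mathbf v\in\Pi$. Security for the corresponding user makes the masks on these $\alpha-1$ inputs jointly uniform. Hence $\langle\mathbf y,\mathbf x\rangle$ is uniform on $\mathbb F$.

All nontrivial Fourier coefficients of the law of $\mathbf x$ therefore vanish, so $\mathbf x$ is uniform on $\mathbb F^M$. The mask has entropy $M$, and (4) follows from (2). ∎
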